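# Pregaussian classes and the uniform CLT for non-reversible Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any irreducible positive recurrent Markov chain on a countable space, we bound the empirical process with truncated visit counts by the Gaussian free field of the symmetrized chain, plus a hitting time term. No entropy, mixing or reversibility assumption is used. Suppose further that the return times have finite variance and that the sector condition holds. Then a solid class satisfies the uniform CLT if and only if it is pregaussian and the states visited too often contribute negligibly. If the holding probabilities are also bounded below, a corresponding criterion holds for every class satisfying a moment condition. An example shows that the sector condition cannot be omitted.

## 1 Introduction

Let $\{X_i\}_{i\ge0}$ be an irreducible positive recurrent Markov chain on $S=\{1,2,3,\dots\}$ with any initial law. Denote its transition probabilities by $p(x,y)$, its transition operator by $P$, its invariant law by $\pi$ and its mean hitting times by $m_{x,y}$. Let $N_i$ be the $i$-th positive time at which it is in state 1. Throughout, $\mathcal F\subseteq L^1(\pi)$ is a class whose envelope is finite everywhere. Put
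$$\pi_n=\frac1n\sum_{j=1}^n\delta_{X_j},\qquad S_n=n(\pi_n-\pi),\qquad Z_i(f)=\sum_{N_i<j\le N_{i+1}}(f(X_j)-\pi(f)).$$
Call $\mathcal F$ *pregaussian* if $\sigma^2(f)=\pi(1)EZ_1(f)^2$ is finite on $\mathcal F$ and the centered Gaussian process $G$ with covariance $\pi(1)EZ_1(f)Z_1(g)$ has a tight version in $\ell^\infty(\mathcal F)$. The *uniform CLT* holds if, in addition, $n^{-1/2}S_n$ converges in law to $G$ in $\ell^\infty(\mathcal F)$.

For independent observations, the Borisov–Durst theorem [5] decides when the uniform CLT holds over all subsets of $S$. Levental [12] did this for Markov chains. Tsai [17], the starting point of this paper, treated the classes $\{f:|f|\le F\}$. He showed that $E(N_2-N_1)^2<\infty$ is necessary, and that the uniform CLT then amounts to a second moment condition on a cycle together with
$$\sum_kF(k)\pi(k)m_{1,k}^{1/2}<\infty .$$
He also gave a chain for which this is weaker than the bracketing condition of Doukhan, Massart and Rio [4]. His proof takes the supremum one state at a time, which is exact only for classes of this form.

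For other classes, regeneration reduces the question to a CLT for independent cycles (see Chen [2]), but the law of a whole cycle is rarely accessible. One would like to know what must be added to pregaussianity, which depends on covariances only. For independent observations, answers go back to Giné and Zinn [8]. For one-dimensional diffusions, van der Vaart and van Zanten [18] proved that pregaussianity suffices. Rohde and Strauch [14] studied the question for multidimensional diffusions. For reversible chains in continuous time, the Ray–Knight theorem of [6] expresses occupation times through a Gaussian field. That identity requires symmetry. Without it, Marcus and Rosen [13] obtained majorizing measure bounds for local times at single points.

We prove an inequality, Theorem 2.1, that takes the place of this identity for every chain and every class. It leads to a necessary and sufficient condition for the uniform CLT over classes that are pregaussian for the symmetrized chain and satisfy a moment condition (Theorem 2.5).

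Under the sector condition, the symmetrized chain disappears from the statement (Theorem 2.7). The result is simplest when $\mathcal F$ is *solid*, meaning that $f\in\mathcal F$ and $|g|\le|f|$ imply $g\in\mathcal F$. If $E(N_2-N_1)^2<\infty$ and the sector condition holds, then a solid class satisfies the uniform CLT if and only if it is pregaussian and
$$\sqrt n\,\sup_{f\in\mathcal F}\sum_k|f(k)|\,(\pi_n(k)-2\pi(k))_+\to0\quad\text{in probability.}\tag{1}$$
This is a condition of Lindeberg type: it involves only states visited more than twice as often as expected.

The proof of Theorem 2.1 combines the Donsker–Varadhan bound [3] with Talagrand's majorizing measure theorem [16]. Chaining that tracks the information carried by a maximizer appears in Asadi, Abbe and Verdú [1]. Reducing conditional variances by revealing a little more information is an idea found in Eldan [7]. Here we apply both to the square roots of conditional mean occupation densities, using a filtration built backwards.

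In the last section we check the sector condition for several kinds of chains. We then treat a class covered by neither [4] nor [17], and show that the criterion fails for general chains.

## 2 Main Results

Put
$$\mathcal E(u,v)=\sum_{x,y}\pi(x)p(x,y)(u(x)-u(y))v(x),\qquad \mathcal E(v)=\frac12\sum_{x,y}\pi(x)p(x,y)(v(x)-v(y))^2 .$$
For bounded $v$ we have $\mathcal E(v,v)=\mathcal E(v)$. Let $H$ be the Hilbert space of functions with $v(1)=0$ and $\|v\|^2=\mathcal E(v)<\infty$. For $f\in L^1(\pi)$ define
$$\|f\|_*=\sup\{\pi(fv):v\in H\text{ bounded},\ \|v\|\le1\}.$$
This is a Hilbertian seminorm on the space where it is finite. The *free field* $\eta$ is the centered linear Gaussian process on that space with $E\eta(f)^2=\|f\|_*^2$. Write
$$\eta_k=\eta(1_{\{k\}}/\pi(k)),\qquad r(k)=E\eta_k^2=\sup_{\|v\|\le1}v(k)^2 .$$
Thus $r(k)$ is the commute time between 1 and $k$ for the symmetrized chain $(P+P^*)/2$. Testing with $1_{\{k\}}$ shows that $r(k)\ge1/\pi(k)$ for $k\ne1$.

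The occupation density of $m$ cycles is
$$\ell_m(k)=\frac1{\pi(k)}\sum_{N_1<j\le N_{m+1}}1_{\{k\}}(X_j).$$
We always write $t=m/\pi(1)$, so that $E\ell_m(k)=t$ for all $k$ and $\ell_m(1)=t$. For $b>0$ we use the truncation
$$\psi_b(s)=s\quad(0\le s\le b),\qquad \psi_b(s)=2b-b^2/s\quad(s\ge b).$$
It is concave, 1-Lipschitz and at most $2b$, and $0\le s-\psi_b(s)\le(s-b)_+$. The function $x\mapsto\psi_b(x^2)$ is $2\sqrt b$-Lipschitz, and its derivative is 6-Lipschitz. Finally, $\langle\mu,v\rangle=\sum_k\mu(k)v(k)$.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every chain, every $m\ge1$, every $b\ge t$ and every finite class $\mathcal G\subseteq L^1(\pi)$ on which $\|\cdot\|_*$ is finite,*
$$E\max_{f\in\mathcal G}\big|\pi\big(f\,(\psi_b(\ell_m)-t)\big)\big|\le C\sqrt b\;E\max_{f\in\mathcal G}|\eta(f)|+C\max_{f\in\mathcal G}\pi\big(|f|\,(r\wedge b)\big).\tag{2}$$

**Remark.** The last term of (2) involves one function at a time. The size of the class enters only through the Gaussian term.

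The proof needs two lemmas. We abbreviate $\ell=\ell_m$ and $\psi=\psi_b$. The first lemma is a form of the Donsker–Varadhan bound, and it is the only place in the proof where the Markov property is used.

**Lemma 2.2.** *If $\Pr(B)>0$ and $\varphi(k)=E(\ell(k)\mid B)^{1/2}$, then $\mathcal E(\varphi)\le\log(1/\Pr(B))$.*

*Proof.* The function $\varphi$ is bounded, since $\varphi^2\le t/\Pr(B)$. Let $g=\varphi+\varepsilon$. The product
$$\prod_{N_1<j\le N_{m+1}}g(X_j)/Pg(X_{j-1})$$
is a stopped positive martingale, so its mean is at most one. Since $X_{N_1}=X_{N_{m+1}}$, its logarithm equals $\pi(\ell\log(g/Pg))$. Jensen's inequality given $B$, followed by $\log a\ge1-1/a$ and $\varphi\le g$, yields
$$\log\frac1{\Pr(B)}\ge\pi\Big(\varphi^2\log\frac g{Pg}\Big)\ge\pi\Big(\varphi^2-\frac{\varphi^2}{g}Pg\Big)\ge\mathcal E(\varphi)-\varepsilon\pi(\varphi).$$
Let $\varepsilon\to0$. ∎

The second lemma provides nets for balls of $H$ whose errors are summable over all scales.

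**Lemma 2.3.** *Let $A_0,A_1,\dots$ be finitely valued random variables, each a function of the next. Let $V$ be a finitely valued random vector of finite support with $\langle|V|,r\rangle\le\Lambda$, and put $w_n=E(|V|\mid A_n)$. There are sets $Q_n\subseteq H$ and numbers $\delta_n$, both determined by $A_n$, such that:*

*(i) $0\in Q_n$ and $\log|Q_n|\le16\cdot2^n$;*

*(ii) whenever $\|h\|^2\le72\cdot2^n$, some $q\in Q_n$ satisfies $\langle w_n,(h-q)^2\rangle\le\delta_n$;*

*(iii) $\sum_nE\delta_n\le C\Lambda$.*

*Proof.* The form $h\mapsto\langle w_n,h^2\rangle$ has finite rank. Define $H_0,H_1,\dots$ recursively: $H_n$ is spanned by $2^n$ orthonormal eigenvectors for the largest eigenvalues of this form restricted to $(H_0\oplus\dots\oplus H_{n-1})^\perp$. Then $H_n$ is determined by $A_n$.

Put $k_n(x)=\sum_e e(x)^2$, where $e$ runs over an orthonormal basis of $H_n$. The sum does not depend on the basis. Bessel's inequality gives $\sum_nk_n\le r$. By the choice of eigenvalues,
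$$\langle w_n,h^2\rangle\le2^{-n}\langle w_n,k_n\rangle\|h\|^2\qquad\text{for }h\perp H_0\oplus\dots\oplus H_n.\tag{3}$$

Fix $n$. In each $H_j$ with $j\le n$, choose an orthonormal basis that is also orthogonal for the form given by $w_n$. For $\|h\|^2\le72\cdot2^n$, round the coordinates of $h$ in $H_j$ towards zero to multiples of $2^{j-n}$, and discard the component orthogonal to $H_0\oplus\dots\oplus H_n$. Let $Q_n$ be the set of vectors $q$ so obtained.

There are fewer than $2^{n+1}$ coordinates, so their absolute values add up to at most $12\cdot2^n$. Since $\sum_{z\in\mathbb Z}e^{-s|z|}\le3/s$ for $0<s\le1$,
$$|Q_n|\le e^{12\cdot2^n}\prod_{j\le n}(3\cdot2^{n-j})^{2^j}\le\exp(12\cdot2^n+2^{n+1}\log6).$$
This proves (i).

The rounding error in $H_j$ has $L^2(w_n)$-norm at most $2^{j-n}\langle w_n,k_j\rangle^{1/2}$. By the triangle inequality, the Cauchy–Schwarz inequality and (3), property (ii) holds with
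$$\delta_n=148\sum_{j\le n}2^{j-n}\langle w_n,k_j\rangle .$$
For $j\le n$ we have $E\langle w_n,k_j\rangle=E\langle|V|,k_j\rangle$. Hence $\sum_nE\delta_n\le296\,E\langle|V|,r\rangle$. ∎

*Proof of Theorem 2.1.* We may assume that $\mathcal G$ is symmetric and contains 0. Put $\gamma=E\max_{\mathcal G}\eta(f)$ and $\Lambda=\max_{\mathcal G}\pi(|f|(r\wedge b))$.

*Step 1: removal of the distant states.* The set $T=\{k:r(k)\le b\}$ is finite and contains 1. For $v\in H$, let $\Pi v$ be the function of least norm that agrees with $v$ on $T$. Then $\Pi$ is an orthogonal projection. Truncation does not increase $\mathcal E$, so $|\Pi v|\le\max_T|v|$. Therefore
$$\Pi v(x)=\sum_{y\in T\setminus\{1\}}\theta(x,y)v(y),\qquad\sum_y|\theta(x,y)|\le1 .$$
Define $\mu_f(y)=\sum_x\pi(x)f(x)\theta(x,y)$, so that $\langle\mu_f,v\rangle=\pi(f\,\Pi v)$. Then
$$|\langle\mu_f-\mu_g,v\rangle|\le\|f-g\|_*\|v\|,\qquad\langle|\mu_f|,r\rangle\le\Lambda.\tag{4}$$
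The function $v=\psi(\ell)-t$ lies in $H$ and is bounded by $2b$, so
$$|\pi(fv)-\langle\mu_f,v\rangle|\le4b\,\pi(|f|1_{T^c})\le4\Lambda .$$
Let $f^*$ maximize $\langle\mu_f,\psi(\ell)-t\rangle$ over $\mathcal G$, and put $V=\mu_{f^*}$. It remains to prove
$$E\langle V,\psi(\ell)-t\rangle\le C\sqrt b\,\gamma+C\Lambda.\tag{5}$$

*Step 2: the filtration.* By the majorizing measure theorem [16, Theorem 2.4.1], there are increasing partitions $\mathcal A_n$ of $\mathcal G$, with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, such that
$$\sum_n2^{n/2}\operatorname{diam}\mathcal A_n(f)\le C\gamma\qquad\text{for all }f\in\mathcal G.$$
Here $\mathcal A_n(f)$ is the cell containing $f$, and diameters refer to $\|\cdot\|_*$. We may take the cells to be singletons for large $n$. Let $A_n=\mathcal A_n(f^*)$ and let $\Delta_n$ be its diameter. Apply Lemma 2.3 to $(A_n)$ and $V$.

Fix a large number $L$, and consider the finitely valued variable $(f^*,(\ell(k)\wedge L)_{k\in T})$. Choose $J$ so large that it has at most $\exp(18\cdot2^J)$ values and $\mathcal A_J$ consists of singletons. Call this variable $W_J$.

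We define $W_{J-1},\dots,W_0$ in this order. Whenever $W_n$ has been defined, put
$$\rho_n=E(\ell\mid W_n),\qquad h_n=\sqrt{\rho_n}-\sqrt t\in H,\qquad B_n=\{\|h_n\|^2>36\cdot2^n\}.$$
Outside $B_{n+1}$, let $q_n\in Q_n$ be the approximation of $h_{n+1}$ given by Lemma 2.3(ii). On $B_{n+1}$, let $q_n=0$. Set
$$W_n=(A_n,q_n).$$
Then $W_n$ is a function of $W_{n+1}$ and has at most $\exp(18\cdot2^n)$ values.

Lemma 2.2, applied to the atoms of $W_n$, gives $\Pr(\|h_n\|^2>18\cdot2^n+s)\le e^{-s}$. Hence
$$E\|h_0\|\le C,\qquad\sum_{n\le J}E\big[(1+\|h_n\|^2)1_{B_n}\big]\le C.\tag{6}$$

*Step 3: chaining.* Put $D_n=\psi(\rho_{n+1})-\psi(\rho_n)$ and $\bar V_n=E(V\mid A_n)$. Then
$$E\langle V,\psi(\rho_J)-t\rangle=E\langle V,\psi(\rho_0)-t\rangle+\sum_{n<J}E\langle V-\bar V_n,D_n\rangle+\sum_{n<J}E\langle\bar V_n,D_n\rangle.\tag{7}$$
The Lipschitz bound for $x\mapsto\psi(x^2)$ gives $\|\psi(\rho_n)-t\|\le2\sqrt b\,\|h_n\|$. The vector $\bar V_n$ is an average of vectors $\mu_g$ with $g\in A_n$, so (4) implies
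$$|\langle V-\bar V_n,D_n\rangle|\le2\sqrt b\,\Delta_n(\|h_n\|+\|h_{n+1}\|).$$
Outside $B_n$ we have $\|h_n\|\le6\cdot2^{n/2}$. On $B_n$ we use (6), together with the bound $C\gamma$ for all diameters. It follows that the first two terms on the right of (7) add up to at most $C\sqrt b\,\gamma$.

*Step 4: the drift.* If $\xi\ge0$ has mean $a$ and variance $v$, the properties of $\psi$ give
$$0\le\psi(E\xi^2)-E\psi(\xi^2)\le v+\psi(a^2)-E\psi(\xi^2)\le4v .$$
Apply this to $\xi=\sqrt{\rho_{n+1}(k)}$, conditionally on $W_n$. Since $q_n$ is determined by $W_n$,
$$|E(D_n(k)\mid W_n)|\le4E\big((h_{n+1}(k)-q_n(k))^2\mid W_n\big).$$
Moreover $|\bar V_n|\le w_n$, and both vectors are determined by $W_n$. Using $h^2\le r\|h\|^2$ on $B_{n+1}$, we obtain
$$|E\langle\bar V_n,D_n\rangle|\le4E\langle w_n,(h_{n+1}-q_n)^2\rangle\le4E\delta_n+4\Lambda\,E\big[\|h_{n+1}\|^21_{B_{n+1}}\big].$$
By Lemma 2.3(iii) and (6), the last sum in (7) is at most $C\Lambda$.

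These bounds do not depend on $L$ or $J$. On the event $\{\max_T\ell<L\}$ we have $\rho_J=\ell$ on $T$. Since $\psi$ is bounded, letting $L\to\infty$ proves (5). ∎

To relate the free field to the chain itself we use the *sector condition* (see [9]): for some $\kappa<\infty$ and all bounded $u,v$,
$$|\mathcal E(u,v)|\le\kappa\,\mathcal E(u)^{1/2}\mathcal E(v)^{1/2}.\tag{S}$$
For $f\in L^1(\pi)$, let $u_f(x)$ be the expected sum of $f(X_j)$, from $X_0=x$, over the times $j\ge0$ before the first visit to 1. In particular $u_f(1)=0$. Put
$$Y(f)=\sum_{N_1<j<N_2}f(X_j),\qquad s^2(f)=\pi(1)EY(f)^2 .$$

**Lemma 2.4.** *For $u=u_f$,*
$$s^2(f)=\pi(1)E_1u(X_1)^2+\sum_{x\ne1}\pi(x)\operatorname{Var}_xu(X_1).\tag{8}$$
*For $k\ne1$ we have $m_{1,k}+m_{k,1}\le r(k)$. Under (S) we also have $r(k)\le\kappa^2(m_{1,k}+m_{k,1})$, and*
$$\|f\|_*^2\le\frac{\kappa^2}2\Big(s^2(f)+\sum_{x\ne1}\pi(x)f(x)^2\Big).\tag{9}$$

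*Proof.* Off state 1 we have $u-Pu=f$. During a cycle, the martingale of conditional expectations of $Y(f)$ equals $u(X_1)$ after the first step, and its later increments are $u(X_{j+1})-Pu(X_j)$. A cycle visits $x$ on average $\pi(x)/\pi(1)$ times, which gives (8).

It follows that $2\mathcal E(u)$ equals the bracket in (9). If this is finite and $v\in H$ is bounded, then $\pi(fv)=\mathcal E(u,v)$. Applying (S) to truncations of $u$ and passing to the limit gives $\|f\|_*^2\le\kappa^2\mathcal E(u)$, which is (9).

For $f=1_{\{k\}}/\pi(k)$, the occupation formula for a commute gives $u(k)=m_{1,k}+m_{k,1}$. Also $\mathcal E(u)=\pi(fu)=u(k)$. The two bounds on $r(k)$ follow from $u(k)^2\le r(k)\mathcal E(u)$ and $r(k)=\|f\|_*^2$. ∎

Define the normalized *excess* at level $K\ge2$ by
$$e_m(K)=m^{-1/2}\sup_{f\in\mathcal F}\Big|\sum_{k:\ \ell_m(k)>Kt}f(k)\pi(k)\frac{(\ell_m(k)-Kt)^2}{\ell_m(k)}\Big| .$$
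The sum equals $\pi(f(\ell_m-\psi_{Kt}(\ell_m)))$. We shall also use the moment condition
$$\sup_{f\in\mathcal F}\sum_k|f(k)|\pi(k)\,(r(k)\wedge n)=o(\sqrt n).\tag{10}$$
All the empirical suprema below are measurable, because the processes are continuous on the separable space $L^1(\pi)$.

**Theorem 2.5.** *Suppose that $E(N_2-N_1)^2<\infty$, that the free field is defined on $\mathcal F$ and has a tight version in $\ell^\infty(\mathcal F)$, and that (10) holds. Then the following are equivalent:*

*(a) the uniform CLT holds over $\mathcal F$;*

*(b) $e_m(2)\to0$ in probability;*

*(c) $\inf_{K\ge2}\limsup_m\Pr(e_m(K)>\varepsilon)=0$ for every $\varepsilon>0$.*

**Remark.** If $\sup_k\ell_m(k)/m$ is bounded in probability, then (c) holds for every class.

Put $U_m(f)=\pi(f(\ell_m-t))$. This is a sum of $m$ centered i.i.d. terms. The following reduction is the usual one for regenerative processes.

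**Lemma 2.6.** *Suppose that $E(N_2-N_1)^2<\infty$ and $\sup_{\mathcal F}|\pi(f)|<\infty$. The uniform CLT holds over $\mathcal F$ if and only if $m^{-1/2}U_m$ is asymptotically tight in $\ell^\infty(\mathcal F)$.*

*Proof.* Let $R_m=\sum_{i\le m}Z_i$. Since $R_m(f)=U_m(f)-\pi(f)(N_{m+1}-N_1-t)$, we may replace $U_m$ by $R_m$.

Let $l(n)$ be the number of cycles completed by time $n$, so that $l(n)/n\to\pi(1)$ a.s. The cycle straddling time $n$ lies in a set $B$ of finite paths with probability at most $E[(N_2-N_1)1_{\{\text{first cycle}\in B\}}]$. Its laws are therefore tight. As the envelope is finite, $\sup_{\mathcal F}|S_n-R_{l(n)}|$ is bounded in probability.

Suppose that $m^{-1/2}R_m$ is asymptotically tight. Tightness of each marginal forces $EZ_1(f)^2<\infty$, so $m^{-1/2}R_m$ converges to a tight Gaussian process. The random sample size theorem [19, Theorem 3.5.1] then gives the uniform CLT.

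Conversely, suppose that the uniform CLT holds, and write $|R|_\delta=\sup_{\sigma(f-g)<\delta}|R(f)-R(g)|$. Then $\mathcal F$ is totally bounded for $\sigma$, and
$$\lim_{\delta\to0}\limsup_n\Pr(|R_{l(n)}|_\delta>\varepsilon\sqrt n)=0 .$$
The cycles are independent of $N_1$. Conditioning on one value of $N_1$ therefore gives the same limit with $l'(n)=l(N_1+n)$ in place of $l(n)$. Stop at the first $m$ with $|R_m|_\delta>2x$ and use regeneration to get
$$\Pr\Big(\max_{m\le l'(n)}|R_m|_\delta>2x\Big)\min_{j\le n}\Pr(|R_{l'(j)}|_\delta\le x)\le\Pr(|R_{l'(n)}|_\delta>x).$$
For $x=\varepsilon\sqrt n$, small $\delta$ and large $n$, the minimum is at least $1/2$. Since $l'(n)/n\to\pi(1)$, the process $m^{-1/2}R_m$ is asymptotically equicontinuous. Its marginals are tight, so it is asymptotically tight. ∎

*Proof of Theorem 2.5.* Since $r\ge1$ off state 1, condition (10) implies $\sup_{\mathcal F}\pi|f|<\infty$. Thus Lemma 2.6 applies. Put
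$$U_m^K(f)=\pi\big(f(\psi_{Kt}(\ell_m)-t)\big),\qquad\text{so that}\qquad e_m(K)=m^{-1/2}\sup_{\mathcal F}|U_m-U_m^K| .$$
Let $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ \|f-g\|_*<\delta\}$. Apply Theorem 2.1 to finite subsets of $\mathcal F_\delta$. By separability and (10),
$$\limsup_m\,t^{-1/2}E\sup_{\mathcal F_\delta}|U_m^K|\le C\sqrt K\,E\sup_{\mathcal F_\delta}|\eta| .$$
Because $\eta$ is tight, the right side tends to zero with $\delta$, and $\mathcal F$ is totally bounded for $\|\cdot\|_*$. Theorem 2.1 also bounds each marginal. Hence $m^{-1/2}U_m^K$ is asymptotically tight for every $K$.

Under (c), the process $m^{-1/2}U_m$ is uniformly approximated in probability by these processes. It is therefore asymptotically tight, and (a) follows.

Assume (a). Then $m^{-1/2}(U_m-U_m^2)$ is asymptotically tight, so (b) follows once its marginals tend to zero. The second moment formula for the number of visits in a cycle [17, (12)] and Lemma 2.4 give $\operatorname{Var}\ell_m(k)\le2t\,r(k)$. Since $(x-2t)_+\le\min\{x,(x-t)^2/(4t)\}$ for $x\ge0$,
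$$E|U_m(f)-U_m^2(f)|\le\pi\big(|f|\,E(\ell_m-2t)_+\big)\le\pi(|f|(r\wedge t))=o(\sqrt m).$$
This proves (b). Finally, (b) implies (c) trivially. ∎

We now replace the hypothesis on the free field by pregaussianity, which is necessary.

**Theorem 2.7.** *Suppose that $E(N_2-N_1)^2<\infty$ and that (S) holds.*

*(a) Suppose also that $\inf_xp(x,x)>0$. A class satisfying (10) satisfies the uniform CLT if and only if it is pregaussian and $e_m(2)\to0$ in probability.*

*(b) A solid class satisfies the uniform CLT if and only if it is pregaussian and (1) holds.*

**Remark.** By Lemma 2.4, $r(k)$ in (10) may be replaced here by $m_{1,k}+m_{k,1}$. Part (b) assumes neither (10) nor anything about holding probabilities.

Without holding, the last sum in (9) need not be bounded by a multiple of $s^2(f)$. For solid classes the next lemma overcomes this. Let $\Gamma$ be the isonormal Gaussian process on $L^2(\pi(1)\Pr)$. Realize $G(f)=\Gamma(Z_1(f))$ and put $\zeta(f)=\Gamma(Y(f))$. Then $E\zeta(f)^2=s^2(f)$, and
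$$\zeta(f)=G(f)+\pi(f)\Gamma(N_2-N_1)-f(1)\Gamma(1).\tag{11}$$
Let $g_k$ be independent standard normal variables, independent of $\Gamma$.

**Lemma 2.8.** *Assume (S). If $\mathcal G$ is a solid class with finite envelope, consisting of finitely supported functions that vanish at 1, then*
$$E\sup_{f\in\mathcal G}\sum_kf(k)\sqrt{\pi(k)}\,g_k\le4(1+\kappa)\,E\sup_{f\in\mathcal G}\zeta(f).$$

*Proof.* By monotone convergence, we may suppose that all supports lie in one finite set $A$. Let $\Sigma$ be the covariance matrix of $(\zeta(1_{\{k\}})/\sqrt{\pi(k)})_{k\in A}$, and let $M=\Sigma(I+\Sigma)^{-1}$. We first show that
$$M_{xx}\ge\frac1{4(1+\kappa)}\qquad(x\in A).\tag{12}$$

We have $M_{xx}=\min_w\{w^{\top}\Sigma w+|w-1_{\{x\}}|^2\}$. Take the minimizer $w$, and put $f=w/\sqrt\pi$, $u=u_f$ and
$$d(z,y)=\sqrt{\pi(x)}\,(u(y)-u(z))+1_{\{x\}}(z).$$
The function $u$ is bounded. Write $c(z,y)=\pi(z)p(z,y)$. Stationarity and (8) give, respectively,
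$$\sum c\,d=\pi(x),\qquad\sum c\,d^2=\pi(x)M_{xx}.$$
Let $\omega=6.28\ldots$ be the period of the sine function, and put $v=\omega\sqrt{\pi(x)}\,u$. Then $v(y)-v(z)\equiv\omega d(z,y)$ modulo $\omega$. By (S),
$$\sum c\sin(\omega d)=\mathcal E(\cos v,\sin v)-\mathcal E(\sin v,\cos v)\le\kappa\big(\mathcal E(\cos v)+\mathcal E(\sin v)\big)\le\frac{\kappa\omega^2}2\sum c\,d^2 .$$
Since $\sin a\ge a-a^2/2$ for all real $a$, we get $1\le\omega(1+\kappa)M_{xx}/2$. This proves (12).

The seminorm $|y|_{\mathcal G}=\sup_{\mathcal G}\sum_kf(k)\sqrt{\pi(k)}\,y_k$ is invariant under changes of sign of the coordinates, because $\mathcal G$ is solid. Let $D$ be a diagonal matrix of independent random signs. Then $\operatorname{diag}(M)=E(DMD)$, and hence
$$\frac{E|g|_{\mathcal G}}{4(1+\kappa)}\le E|\operatorname{diag}(M)g|_{\mathcal G}\le E|DMDg|_{\mathcal G}=E|Mg|_{\mathcal G}\le E|\Sigma^{1/2}g|_{\mathcal G}.$$
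The last step uses $M^2\preceq\Sigma$. The right side equals $E\sup_{\mathcal G}\zeta(f)$. ∎

*Proof of Theorem 2.7.* In both parts we may assume that $\mathcal F$ is pregaussian.

(a) By (10) and (11), $\zeta$ is tight on $\mathcal F$. Let $\delta=\inf_xp(x,x)$. For $x\ne1$ and $u=u_f$,
$$\operatorname{Var}_xu(X_1)\ge\delta\,(u(x)-Pu(x))^2=\delta f(x)^2 .$$
So (8) and (9) give $\|f\|_*^2\le\kappa^2s^2(f)/\delta$ on the linear span of $\mathcal F$. By Gaussian comparison [10, Section 3.3], $\eta$ is tight on $\mathcal F$. Now apply Theorem 2.5.

(b) Let $\mathcal F^j$ consist of the members of $\mathcal F$ with finite support in $\{k>j\}$. We claim that
$$\sup_{f\in\mathcal F^j}\big(\sigma(f)+|\pi(f)|\big)\to0\qquad(j\to\infty).\tag{13}$$
Take any $f_j\in\mathcal F^j$. Since $\mathcal F$ is totally bounded for $\sigma$, every subsequence has a further subsequence along which
$$Z_1(f_j)=Y(f_j)-\pi(f_j)(N_2-N_1)$$
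converges in $L^2$. A cycle visits finitely many states, so $Y(f_j)\to0$ a.s. The limit is thus a multiple of $N_2-N_1$. It has mean zero, so it vanishes. This proves (13).

By (13), the uniform continuity of $G$, and (11), we have $E\sup_{\mathcal F^j}\zeta\to0$. Lemma 2.8, inequality (9) and the Sudakov–Fernique inequality now give
$$E\sup_{f\in\mathcal F}\sum_{k>j}|f(k)|\pi(k)|\eta_k|=E\sup_{\mathcal F^j}\eta\to0,\tag{14}$$
where the equality uses solidity. In particular,
$$\sup_{f\in\mathcal F}\sum_{k>j}|f(k)|\pi(k)\sqrt{r(k)}\to0 .$$
Since $r\wedge n\le\sqrt{rn}$, this implies (10). It also shows that $\eta(f)=\sum_kf(k)\pi(k)\eta_k$ is defined on $\mathcal F$. By (14) the series converges in mean in $\ell^\infty(\mathcal F)$, so $\eta$ is tight. The hypotheses of Theorem 2.5 therefore hold.

Suppose that (1) holds, and take $n=\lceil2t\rceil\le3t$. With probability tending to one we have $N_{m+1}\le n$, and then
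$$\pi(k)(\ell_m(k)-6t)_+\le n(\pi_n(k)-2\pi(k))_+\qquad\text{for all }k.$$
Hence $e_m(6)\to0$ in probability, and Theorem 2.5 gives the uniform CLT.

Conversely, suppose that the uniform CLT holds. By solidity,
$$\sup_{\mathcal F^j}n^{-1/2}|S_n(f)|=\sqrt n\,\sup_{f\in\mathcal F}\sum_{k>j}|f(k)|\,|\pi_n(k)-\pi(k)| .$$
By (13) and asymptotic equicontinuity, this tends to zero in probability as $n\to\infty$ and then $j\to\infty$. For fixed $j$, the terms of (1) with $k\le j$ vanish for all large $n$, by the ergodic theorem. This proves (1). ∎

**Remark.** Condition (1) is not redundant, even for independent observations. Take disjoint sets $B_j$ of $4^j$ states, each state in $B_j$ having mass $8^{-j}$. The smallest solid class containing the functions $2^{j/2}1_{\{k\}}$, $k\in B_j$, is pregaussian. But a single visit to $B_j$ by time $n=2^j$ makes the quantity in (1) at least $1/2$, and such a visit has probability at least $1-e^{-1}$.

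## 3 Comparison with mixing results

Condition (S) does not require fast mixing. We recall three standard cases.

**Proposition 3.1.** *Condition (S) holds in each of the following cases:*

*(i) the chain is reversible;*

*(ii) the stationary chain is $\rho$-mixing, which includes all uniformly ergodic chains;*

*(iii) the flow $\pi(x)p(x,y)$ is a positive combination of directed cycles of length at most $L$.*

*Proof.* Case (i) is the Cauchy–Schwarz inequality.

In case (ii), some power of $P$ has norm less than one on the centered functions in $L^2(\pi)$; see [15]. Hence $\|v-\pi(v)\|_2\le c\|v-Pv\|_2$ for some $c$. Also $\|v-Pv\|_2^2\le2\mathcal E(v)$. Now use $|\mathcal E(u,v)|\le\|u-Pu\|_2\|v-\pi(v)\|_2$.

In case (iii), a cycle $x_0,\dots,x_l=x_0$ contributes $\sum_i(u(x_i)-u(x_{i+1}))(v(x_i)-v(x_0))$. This is at most $L$ times the product of the Euclidean norms of the increments of $u$ and $v$ along the cycle. Summing over cycles gives (S) with $\kappa=2L$. ∎

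**Example 3.2.** Fix $\alpha>3$. Give the cycle $k\to k+1\to k+2\to k$ the weight $k^{-\alpha}$, and let $c(x,y)$ be the total weight of the edge $x\to y$. Consider
$$p(x,y)=\tfrac12\,1_{\{x=y\}}+\frac{c(x,y)}{2\sum_zc(x,z)} .$$
This chain is not reversible. It satisfies (S) by Proposition 3.1(iii), and $\pi(k)\asymp k^{-\alpha}$. We show that *a class satisfying (10) satisfies the uniform CLT if and only if it is pregaussian.* Constants here may depend on $\alpha$.

The Cauchy–Schwarz inequality along the edges $k\to k+1$ gives
$$E(\eta_x-\eta_y)^2\le C|x^{\alpha+1}-y^{\alpha+1}| .$$
Together with the test function $x\mapsto(x\wedge k)^{\alpha+1}-1$, this shows that $r(k)\asymp k^{\alpha+1}$ for $k\ge2$. Comparison with Brownian motion gives $E\max_{x\le k}|\eta_x|\le Ck^{(\alpha+1)/2}$. By Minkowski's inequality,
$$\|N_2-N_1\|_2\le C\sum_k\pi(k)(1+\sqrt{r(k)})<\infty .$$

Let $k_0=\lfloor(Lt)^{1/(\alpha+1)}\rfloor$, where $L\ge1$. A cycle reaches a state $k\ne1$ with probability $[\pi(1)(m_{1,k}+m_{k,1})]^{-1}$, and upward steps have size one. So the first $m$ cycles go beyond $k_0$ with probability at most $C/L$.

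Apply Theorem 2.1 to $\{1_{\{k\}}/\pi(k):k\le k_0\}$ with $b=Kt$. By Markov's inequality,
$$\Pr\Big(\sup_k\ell_m(k)>Kt\Big)\le\frac CL+\frac{C(\sqrt{KL}+L)}{K-1}.$$
Thus $\sup_k\ell_m(k)/m$ is bounded in probability, and condition (c) of Theorem 2.5 holds for every class. The proof of Theorem 2.7(a) shows that $\eta$ is tight on any pregaussian class satisfying (10). This proves the assertion.

For instance, take
$$F(k)=\frac{k^{(\alpha-1)/2}}{\log\log(k+20)},\qquad\mathcal F=\{F(k)1_{\{k\}}:k\in S\}.$$
Condition (10) holds. Gaussian concentration on dyadic intervals gives $\eta_k=O(k^{(\alpha+1)/2}\sqrt{\log\log k})$ a.s. Hence $F(k)\pi(k)\eta_k\to0$ a.s., so $\eta$ is tight on $\mathcal F$ and the uniform CLT holds.

However, $\pi(F^2)=\infty$. All $L^2(\pi)$ bracketing numbers of $\mathcal F$ are therefore infinite, and the condition of [4] fails. The conditions of [17] fail for this envelope too, since they imply $F\in L^2(\pi)$.

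The last example shows that (S) cannot be removed from Theorem 2.7(b), even when the holding probabilities are bounded below.

**Example 3.3.** *There are a chain with $p(x,x)\ge1/2$ and $E(N_2-N_1)^2<\infty$, and a solid pregaussian class satisfying (1), for which the uniform CLT fails.*

For $j\ge1$, choose $p_j\le1/4$ so small that $M_j=\lceil j\,p_j^{-2\cdot4^j}\rceil$ satisfies $p_j\log M_j\le1$. Choose $a_j>0$ with $\sum_ja_jM_j^4\le1/2$. Divide $S\setminus\{1\}$ into blocks, where block $j$ is a row of $M_j$ segments of $M_j$ states each.

From state 1 the chain begins a passage through block $j$ with probability $a_j$, and otherwise stays at 1. In a passage, each segment is skipped independently with probability $p_j$. The states of the other segments are visited in order, each being held for a geometric time of mean 2. The chain then returns to 1. This defines an irreducible Markov chain with the stated holding probabilities and return time moment. In block $j$ we have $\pi(k)=2\pi(1)a_j(1-p_j)$. Start the chain at 1.

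Let $\mathcal F$ be the smallest solid class containing the functions
$$f_I=2^{-j}a_j^{-1/2}M_j^{-1}1_I\qquad(I\text{ a segment of block }j,\ j\ge1).$$
Put $|y|_j=\max_I\sum_kf_I(k)|y_k|$, the maximum being over the segments of block $j$. If the variables $\xi_k$ are independent and $E\xi_k^2\le v$, then
$$E\max_IM_j^{-1}\sum_{k\in I}|\xi_k|\le2\sqrt v.\tag{15}$$
Indeed, each of the $M_j$ averages has mean at most $\sqrt v$ and variance at most $v/M_j$.

(i) *The class is pregaussian.* Computing covariances shows that on block $j$ the vector $(\zeta(1_{\{k\}}))$ has the law of
$$\sqrt{\pi(1)a_j}\,\Big(2(1-p_j)g+2\sqrt{p_j(1-p_j)}\,g_I+\sqrt{2(1-p_j)}\,g_k\Big),\qquad k\in I,$$
where $g$, $g_I$, $g_k$ are independent standard normal variables. By (15) and the choice of $p_j$, its $|\cdot|_j$-norm has mean at most $C2^{-j}$. Also $\pi(f_I)\le2^{1-j}$. By (11), $G$ is a series of finite-dimensional processes that converges in mean in $\ell^\infty(\mathcal F)$. Hence $G$ is tight. Moreover $\sigma(f_I)\le C2^{-j}$.

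(ii) *Condition (1) holds.* Let $m=\lfloor\frac32\pi(1)n\rfloor$. With probability tending to one, the first $m$ cycles from time 0 cover the first $n$ steps. In these cycles, let $\nu(k)$ count the visits to $k$, let $b_j$ count the passages through block $j$, and let $b_I\le b_j$ count those that do not skip $I$.

For $k\in I$ we have $2n\pi(k)\ge2ma_j$, and so
$$(\nu(k)-2n\pi(k))_+\le2|b_j-ma_j|+|\nu(k)-2b_I| .$$
The variable $b_j$ is binomial with parameters $m$ and $a_j$. Given the passages and the skips, the $\nu(k)$ are independent with mean and variance $2b_I$. Hence (15) gives
$$E|(\nu-2n\pi)_+|_j\le C2^{-j}\sqrt n .$$
This controls the blocks of large index, uniformly in $n$. Each fixed block eventually contributes nothing to (1), by the ergodic theorem.

(iii) *The uniform CLT fails.* Let $n=\lfloor4^j/(\pi(1)a_j)\rfloor$. With probability tending to one as $j\to\infty$, at most $2\cdot4^j$ passages through block $j$ begin by time $n$. By the choice of $M_j$, with probability at least $1-e^{-j}$ some segment $I$ is skipped in each of the first $2\cdot4^j$ passages. On both events,
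$$n^{-1/2}|S_n(f_I)|=\sqrt n\,\pi(f_I)\ge\sqrt{\pi(1)} .$$
Since $\sigma(f_I)\le C2^{-j}$ and $0\in\mathcal F$, asymptotic equicontinuity fails. ∎
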